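# On the Optimality of Mesa-Optimization in Autoregressively Trained Transformers: Sharp Gaps and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng et al. (2024) proved that a one-layer linear transformer, trained autoregressively on $x_{t+1}=Wx_t$ from a symmetric initialization, converges to a mesa-optimizer that performs one step of gradient descent. We determine how far this outcome can be improved within the same architecture. We work with sign-symmetric data satisfying their moment assumption, and measure a model by its *gain*, the fraction of the loss that it removes. For dimension $d$ and sequence length $T$, the answer depends on $\Delta\asymp 1+d\log T/T$.

First, the best parameters beat the mesa-optimizer by a factor of at most $\Delta^{1/2}$, and this order is attained. In the extremal example, gradient flow from a small Gaussian initialization loses the same order, with probability as close to one as desired. Second, a convex quadratic program comes within a factor $\Delta^{1/3}$ of the best parameters, and it is NP-hard to come within $\Delta^{1/3-\varepsilon}$. Finally, the gaps are visible in the loss itself. The mesa-optimizer can remove almost none of the loss while other parameters remove almost all of it, and the optimal loss is NP-hard to approximate within any factor below $7/6$.

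## 1 Introduction

The mesa-optimization hypothesis explains in-context learning (ICL) by an optimization algorithm that pretraining installs in the forward pass. For autoregressive (AR) pretraining, von Oswald et al. [2] constructed a linear attention layer that takes one gradient step on a least-squares problem built from its context. Sander et al. [3] showed that this step is optimal when the weight blocks are multiples of the identity and the initial token is the all-ones vector.

Zheng et al. [1] then analyzed the training dynamics. Under a moment condition on the initial token, gradient flow from a scalar diagonal initialization converges to the construction of [2]. Their proof reduces the flow to two variables and finds the global minimum in that plane. It does not compare this limit with the rest of the parameter space. They leave Gaussian initialization to future work, and report simulations in which it performs equally well. This raises two questions:

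1. *How much better than the mesa-optimizer can the same transformer be?*
2. *How much of this improvement can gradient flow, or any efficient algorithm, obtain?*

Our first contribution is a sharp answer to the first question (Sections 4.1 and 4.2). The ratio of the optimal gain to the gain of the mesa-optimizer is at most $\Delta^{1/2}$, and it can be of this order. The same example defeats gradient flow from small Gaussian initialization. Hence the convergence theorem of [1] cannot be strengthened to global optimality under its data assumption, with either initialization.

Our second contribution is the exact exponent for efficient training (Section 4.3). It is $1/3$ unless $\mathrm P=\mathrm{NP}$. So gradient flow is polynomially worse than the best efficient algorithm in the worst case, and every efficient algorithm is in turn polynomially worse than the optimum.

All our examples keep the model, the loss, the law of $W$ and the data assumption of [1].

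## 2 Additional related work

### 2.1 Optimality and limitations of one gradient step

For few-shot regression with Gaussian inputs, one step of possibly preconditioned gradient descent is the optimal linear attention layer [4, 5], and suitably initialized gradient flow finds it [6]. For dynamical data, [1, 7, 8] prove limits on what linear attention can represent. We study a different gap, between what the layer can represent and what training can find.

### 2.2 Complexity of training linear attention

Yau et al. [9] learn linear attention in polynomial time by allowing a number of heads quadratic in the token dimension. We keep the single head of [1]. The closest hardness result is that of Ding et al. [10]. It concerns exact recovery of attention weights from the optimum of a convex relaxation, for prompts made of Markov chains, and gives no approximation ratio. To our knowledge, matching upper and lower approximation exponents were not known for training a linear attention layer.

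Several of our tools are borrowed. We use the Motzkin–Straus theorem [11], which has been applied to hardness of biquadratic optimization [12] and to population dynamics on graphs [13]. Following a small initialization along the leading eigenspace at the origin is familiar from matrix factorization [14].

## 3 Problem setup

**Elementary notations.** We write $[d]=\{1,\dots,d\}$, $I$ for an identity matrix and $J$ for an all-ones matrix. The norm $\|\cdot\|$ is Euclidean. The probability simplex in $\mathbb R^d$ is $\Sigma$, and $\bar\pi$ is its center.

### 3.1 Data distribution

As in [1], $W=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ has independent entries that are uniform on the unit circle. The initial token $x_1=\xi\in\mathbb R^d$ is independent of $W$, and $x_{t+1}=Wx_t$. Put
$$u_j=\xi_j^2,\qquad V=\mathbb E\|\xi\|^2,\qquad M_{jr}=\mathbb E[u_ju_r^2],\qquad C_{jr}=\mathbb E[(u_ju_r)^{3/2}].$$

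**Assumption 3.1 (Admissible distribution).** The law of $\xi$ is invariant under a sign change of any coordinate. The moments $\kappa_1=\mathbb Eu_j^2$ and $\kappa_2=\mathbb Eu_j^3$ are finite, positive and independent of $j$. The off-diagonal entries in each row and each column of $M$ sum to the same number $\kappa_3$.

This implies Assumption 4.1 of [1]. It covers isotropic Gaussian tokens and the sparse example of that paper.

### 3.2 Model details

Let $x_0=0$ and $e_i=(x_i^\top,x_{i-1}^\top)^\top$. The prediction of the linear causal attention layer [1, Eq. (1)] is
$$\hat y_t=\begin{pmatrix}W^{PV}_{12}&W^{PV}_{13}\end{pmatrix}\Big(\frac1{t-1}\sum_{i=1}^te_ie_i^*\Big)\begin{pmatrix}W^{KQ}_{22}&W^{KQ}_{23}\\W^{KQ}_{32}&W^{KQ}_{33}\end{pmatrix}e_t .$$
The parameter $\theta$ consists of these six real $d\times d$ blocks, with no structure imposed. We abbreviate $A=W^{KQ}_{32}$, $B=W^{PV}_{12}$, $a_j=A_{jj}$ and $b_j=B_{jj}$. We call $\theta$ *diagonal* if all its entries other than $a$ and $b$ vanish.

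### 3.3 Training procedure

**Loss and gain.** For $T\ge3$, define
$$L(\theta)=\sum_{t=2}^{T-1}\tfrac12\mathbb E\|\hat y_t-x_{t+1}\|^2,\qquad g(\theta)=1-\frac{L(\theta)}{L(0)},\qquad g^\star=\sup_\theta g(\theta).$$
The gain $g$ is the fraction of variance explained. The sequence length enters through
$$h=\frac1{T-2}\sum_{n=1}^{T-2}\frac1n\asymp\frac{\log T}{T},\qquad \Delta=1+hd.$$

**The mesa-optimizer.** Gradient flow is the equation $\frac{d}{d\tau}\theta=-\nabla L(\theta)$. Theorem 4.1 of [1] starts it at a diagonal point with $A=a_0I$ and $B=b_0I$, say with $a_0,b_0>0$. The limit has the same form, with
$$a_jb_j=\frac{\kappa_1}{\kappa_2+h\kappa_3},$$
and implements one step of gradient descent in context. We denote its gain by $g_{\rm GD}$.

## 4 Main results

We first bound the suboptimality of the mesa-optimizer. We then show that the bound is sharp and that random initialization does not remove it. Last, we consider arbitrary efficient algorithms.

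### 4.1 The mesa-optimizer is within $\Delta^{1/2}$ of optimal

**Theorem 4.1 (Guarantee for the mesa-optimizer, proof in Section 5).** *For every admissible distribution and every $T\geq 3$,*
$$g^\star\le\Delta^{1/2}\,g_{\rm GD}.$$

In particular, the mesa-optimizer is asymptotically optimal over the whole parameter space when $d=o(T/\log T)$. This range cannot be enlarged.

**Proposition 4.1 (Almost complete failure, proof in Appendix A.4).** *For every $\varepsilon>0$ there is $c_\varepsilon$ with the following property. For every $T\ge3$, some admissible distribution in dimension $d\le c_\varepsilon T/\log T$ has*
$$g_{\rm GD}\le\varepsilon\qquad\text{and}\qquad g^\star\ge1-\varepsilon .$$

Here the sequences may be much longer than the dimension, and the architecture can almost solve the task. The failure comes from the particular solution that training selects.

### 4.2 The bound is sharp, even with Gaussian initialization

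**Theorem 4.2 (Extremal example, proof in Appendix A.6).** *Let $T\ge3$, $K\ge2$ and $s\ge(64K)^2/h$ be integers. Put $d=(2K+1)s$ and*
$$R=\frac{\sqrt{hs}}{38}\ \ge\ \frac{\Delta^{1/2}}{38\sqrt{2K+2}}.$$
*There is an admissible distribution on $\mathbb R^d$ with the following properties.*

*(i) $g_{\rm GD}\le g^\star/R$.*

*(ii) Let $\theta_0$ have i.i.d. standard Gaussian entries. With probability at least $1-K^{-1/2}$, there is $\sigma_0>0$ such that, for all $0<\sigma<\sigma_0$, gradient flow from $\sigma\theta_0$ satisfies*
$$\sup_{\tau\ge0}g(\theta(\tau))\le g^\star/R.$$

Part (ii) concerns the flow of all six blocks, for all time. The coordinates of the data compete for the single attention head. One group of coordinates can be predicted with little mutual interference, but one of $K$ decoy groups usually grows first and excludes it.

This is consistent with the simulations in [1]. For their Gaussian and sparse tokens, $M$ is symmetric and positive semidefinite, and Lemma 5.2 below then gives $g_{\rm GD}=g^\star$.

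### 4.3 Efficient training has exponent exactly $1/3$

An input to the training problem consists of $T$ in unary and an admissible distribution. The distribution is given as a finite list of rational magnitude vectors $(|\xi_j|)_j$ with rational probabilities. Define
$$Q=(1-h)\kappa_2I+hM,\qquad f(\pi)=\pi^\top Q\pi,\qquad \tilde f(\pi)=(1-h)\kappa_2\|\pi\|^2+h\,\pi^\top C\pi .$$
The function $\tilde f$ is convex, since $C$ is a Gram matrix. For $\pi\in\Sigma$, let $\theta_\pi$ be the diagonal parameter with
$$a_j=b_j=\sqrt{\kappa_1\pi_j/f(\pi)}.$$

**Theorem 4.3 (Convex training, proof in Section 5).** *For every admissible distribution, a minimizer $\hat\pi$ of $\tilde f$ over $\Sigma$ satisfies*
$$g^\star\le\Delta^{1/3}\,g(\theta_{\hat\pi}).$$

Rational convex quadratic programs are solvable exactly in polynomial time [16]. Thus $\theta_{\hat\pi}$ can be computed efficiently to any precision.

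**Theorem 4.4 (Matching hardness, proof in Appendix A.8).** *Fix $\varepsilon\in(0,1/7)$.*

*(i) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns $\theta$ with $g^\star\le\Delta^{1/3-\varepsilon}g(\theta)$.*

*(ii) It is NP-hard to distinguish $g^\star\ge1/7$ from $g^\star\le\varepsilon$.*

*Both statements hold for each fixed $T\ge3$. They also hold for inputs restricted to $T\ge d^{1-\varepsilon}$.*

By (ii), it is NP-hard to approximate $\inf_\theta L(\theta)$ within any constant factor below $7/6$.

## 5 Proof skeleton

The first step removes all entries other than $a$ and $b$. Off-diagonal weights can cancel part of the interference between coordinates, but they always introduce at least as much error as they cancel.

**Lemma 5.1 (Diagonal reduction, proof in Appendix A.1).** *Let $N(\theta)=\frac1{T-2}\sum_{t=2}^{T-1}\mathbb E\|\hat y_t\|^2$. Then*
$$Vg(\theta)=2\kappa_1\sum_ja_jb_j-N(\theta),\qquad N(\theta)\ge\sum_{j,r}Q_{jr}b_j^2a_r^2 .$$
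*The inequality is an equality when $\theta$ is diagonal.*

If $g(\theta)>0$, we can therefore define $\pi(\theta)\in\Sigma$ by $\pi(\theta)_j\propto|a_jb_j|$. This vector records how the head is shared among the coordinates.

**Lemma 5.2 (Simplex form, proof in Appendix A.2).** *We have $\kappa_2/d\le\tilde f\le f$ on $\Sigma$. For $\pi\in\Sigma$, and for $\theta$ with $g(\theta)>0$,*
$$g(\theta_\pi)=\frac{\kappa_1^2}{Vf(\pi)},\qquad g_{\rm GD}=\frac{\kappa_1^2}{Vf(\bar\pi)},\qquad g(\theta)\le\frac{\kappa_1^2}{V\tilde f(\pi(\theta))}.$$
*If $M$ is symmetric, the last bound holds with $f$ in place of $\tilde f$. In that case $g^\star=\kappa_1^2/(V\min_\Sigma f)$.*

The function $f$ need not be convex, but the fact that $M$ is a moment matrix limits its non-convexity. Both exponents come from the following inequality.

**Lemma 5.3 (Cubic moment inequality, proof in Appendix A.3).** *If $\pi,\pi'\in\Sigma$ and $\|\pi'\|\le\|\pi\|$, then*
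$$(\pi^\top Q\pi')^3\le\Delta\,\tilde f(\pi)^2\,\tilde f(\pi').$$

*Proof of Theorems 4.1 and 4.3.* Lemma 5.2 gives $g^\star\le\kappa_1^2/(V\tilde f(\hat\pi))$. Taking $\pi=\pi'=\hat\pi$ in Lemma 5.3 gives $f(\hat\pi)\le\Delta^{1/3}\tilde f(\hat\pi)$, which proves Theorem 4.3.

Next take $\pi=\hat\pi$ and $\pi'=\bar\pi$. The row sums of $Q$ are equal, so $\hat\pi^\top Q\bar\pi=f(\bar\pi)$. Hence $f(\bar\pi)^3\le\Delta\tilde f(\hat\pi)^2f(\bar\pi)$, that is, $f(\bar\pi)\le\Delta^{1/2}\tilde f(\hat\pi)$. This proves Theorem 4.1. ∎

For the lower bounds, we specify a finite measure on vectors $u\in[0,\infty)^d$ and set $\xi_j=\pm\sqrt{u_j}$ with independent uniform signs. We leave the measure unnormalized and use $\mathbb E$ for its integral. Normalization multiplies $L$ by a constant, so it changes neither $g$ nor the paths of gradient flow.

**Lemma 5.4 (Decoy distribution, proof in Appendix A.5).** *In the setting of Theorem 4.2, put $\delta=(hs)^{-1/2}$ and $m=\delta+\delta^2$. Partition $[d]$ into a block $U_0$ of size $n_0=s$ and decoy blocks $U_1,\dots,U_K$ of size $n_i=2s$. There is an admissible measure with $\kappa_1=\kappa_2=3$ and $Q=hmJ-H$, where $H$ is block diagonal with blocks*
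$$H_i=\nu\Big[\frac{1+\gamma_i}{n_i}J-\gamma_iI\Big].$$
*Here $\nu>0$, $0<\gamma_1=\dots=\gamma_K\le\gamma_0$ and $hm-\nu/s\le19/s$.*

For this distribution, the flow at small initialization becomes an explicitly solvable race among the blocks. Once a decoy wins, a barrier in $f$ confines the full flow. For hardness, we replace the block structure by a graph.

**Lemma 5.5 (Graph encoding, proof in Appendix A.7).** *Consider a $D$-regular graph with $n$ vertices and independence number $\alpha$. Let $k,\ell\ge1$ be integers, $\delta>0$ and $\omega\ge0$. In dimension $d=n\ell k$ there is an explicit admissible measure on at most $2d$ vectors $u\in\{0,\delta,1\}^d$ for which $M$ is symmetric and $\mathbb Eu_j^e=1+\omega+D\ell\delta^e$ for $e=1,2,3$. With $c=h+((1-h)\kappa_2+h\omega)/k$, it satisfies*
$$\frac{\min\{c/\ell,\ h\delta\}}{\alpha}\le\min_\Sigma f\le\frac{c+h\delta^3n^2\ell^2}{\alpha\ell}.$$

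## 6 Conclusion and Discussion

We compared the mesa-optimizer of [1] with the best parameters of the same transformer. The two are asymptotically equivalent for $d=o(T/\log T)$. Beyond that scale, the worst-case ratio of their gains has order $\Delta^{1/2}$. Efficient training can reduce the exponent to $1/3$, and no further unless $\mathrm P=\mathrm{NP}$.

**Limitations.** The negative results apply to the full data assumption of [1], but the two guarantees use sign symmetry. Theorem 4.2(ii) gives no quantitative bound on $\sigma_0$. In the examples that attain the exponents, $g^\star$ itself tends to zero; the constant gaps in the loss come from Proposition 4.1 and Theorem 4.4(ii). We do not know the exponents for a fixed number of heads greater than one.

## Appendix A Proofs

### A.1 Proof of Lemma 5.1

Fix $t$ and an output coordinate $j$, and put $n=t-1$. Write $\xi_e=s_e|\xi_e|$ with independent uniform signs $s_e$. Conditionally on the magnitudes, distinct monomials in $(s,\lambda)$ are orthonormal, where $s_e^2=1$ and negative powers of $\lambda_e$ are allowed. The target is $x_{t+1,j}=|\xi_j|s_j\lambda_j^t$.

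**Step one: isolate total degree $t$.** Each term of $\hat y_t$ multiplies entries of $x_{i-\alpha}$, $\overline{x_{i-\beta}}$ and $x_{t-\gamma}$, with $\alpha,\beta,\gamma\in\{0,1\}$. Its total degree in $\lambda$ is $t-1+\beta-\alpha-\gamma$. This equals $t$ only for $(\alpha,\beta,\gamma)=(0,1,0)$. The part of $\hat y_{t,j}$ of degree $t$ is therefore
$$\frac1n\sum_{i=1}^n(Bx_{i+1}x_i^*Ax_t)_j=\frac1n\sum_{i=1}^n\sum_{k,l,m}B_{jk}A_{lm}\,\lambda_k^i\lambda_l^{1-i}\lambda_m^n\,\xi_k\xi_l\xi_m .$$

**Step two: list the coefficients.** The sign factor $s_ks_ls_m$ equals $s_e$ exactly when $(k,l,m)$ is $(e,e,e)$, $(e,o,o)$, $(o,o,e)$ or $(o,e,o)$ for some $o\ne e$. The first case gives the monomial $s_e\lambda_e^t$, with coefficient $B_{je}a_e|\xi_e|^3$. The other three give the distinct monomials $s_e\lambda_e^{t-q}\lambda_o^q$ for $1\le q\le2n$. Their coefficients are $|\xi_e|\xi_o^2$ times
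$$\begin{cases}B_{je}a_o/n+B_{jo}A_{oe},&q=1,\\ B_{je}a_o/n,&2\le q\le n,\\ B_{jo}A_{eo}/n,&n<q\le2n.\end{cases}$$
In particular, $\mathbb E[\overline{x_{t+1,j}}\,\hat y_{t,j}]=\kappa_1a_jb_j$. Expanding the loss gives the formula for $g$.

**Step three: bound the cancellation.** Apply Bessel's inequality to the following monomials:

- all $s_e\lambda_e^t$;
- those with $(e,o)=(j,r)$ and $q\le n$, for $r\ne j$;
- those with $(e,o)=(r,j)$ and $q>n$, for $r\ne j$.

This gives
$$\mathbb E|\hat y_{t,j}|^2\ge\kappa_2a_j^2b_j^2+\sum_{r\ne j}\Big[B_{jr}^2a_r^2M_{rr}+\Big(\frac{b_ja_r}n+B_{jr}A_{rj}\Big)^2M_{jr}+\frac{n-1}{n^2}b_j^2a_r^2M_{jr}+\frac{b_j^2A_{rj}^2}nM_{rj}\Big].$$
Put $X=B_{jr}a_r$ and $Y=b_jA_{rj}$. Since $n\ge1$, the bracket is at least
$$\frac1nb_j^2a_r^2M_{jr}+\frac1n\big(X^2M_{rr}+2XYM_{jr}+Y^2M_{rj}\big).$$
The expression in parentheses equals $\mathbb E[u_r(Xu_r+Yu_j)^2]$, so it is nonnegative. Summing over $j$ and averaging over $t$ proves the bound on $N$.

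If $\theta$ is diagonal, only the selected monomials occur, and $B_{jr}=A_{rj}=0$ for $r\neq j$. Equality then holds throughout. ∎

### A.2 Proof of Lemma 5.2

The matrix $C$ has nonnegative entries and diagonal $\kappa_2$, so $\tilde f(\pi)\ge\kappa_2\|\pi\|^2\ge\kappa_2/d$. By Cauchy–Schwarz,
$$\sum_{j,r}M_{jr}b_j^2a_r^2=\mathbb E\Big[\sum_jb_j^2u_j\sum_ra_r^2u_r^2\Big]\ge\mathbb E\Big(\sum_j|a_jb_j|u_j^{3/2}\Big)^2 .$$
Taking $a_j=b_j=\sqrt{\pi_j}$ gives $f\ge\tilde f$.

For general $\theta$, put $\mu=\sum_j|a_jb_j|$. The same inequality and Lemma 5.1 give
$$Vg(\theta)\le2\kappa_1\mu-\mu^2\tilde f(\pi(\theta))\le\kappa_1^2/\tilde f(\pi(\theta)).$$
If $M$ is symmetric, use $b_j^2a_r^2+b_r^2a_j^2\ge2|a_jb_j||a_rb_r|$ instead. This gives the bound with $f$.

The value of $g(\theta_\pi)$ follows from the equality case of Lemma 5.1. Finally, $f(\bar\pi)=(\kappa_2+h\kappa_3)/d$, so $\theta_{\bar\pi}$ makes the same predictions as the mesa-optimizer. ∎

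### A.3 Proof of Lemma 5.3

Let $S=\sum_j\pi_ju_j^{3/2}$, $S'=\sum_j\pi'_ju_j^{3/2}$ and $Z=\sum_j\pi'_ju_j^3$. Jensen's and Hölder's inequalities give
$$\sum_j\pi_ju_j\le S^{2/3},\qquad\sum_j\pi'_ju_j^2\le S'^{2/3}Z^{1/3}.$$
Since $\mathbb EZ=\kappa_2$, another application of Hölder's inequality yields
$$\pi^\top M\pi'\le\mathbb E\big[(S^2S'^2Z)^{1/3}\big]\le\big(\kappa_2\cdot\pi^\top C\pi\cdot\pi'^\top C\pi'\big)^{1/3}.$$

Write $\tilde f(\pi)=x+y$ with $x=(1-h)\kappa_2\|\pi\|^2$ and $y=h\pi^\top C\pi$. Define $x',y'$ in the same way from $\pi'$. As $x'\le x$, we have $(1-h)\kappa_2\,\pi^\top\pi'\le\sqrt{xx'}\le(x^2x')^{1/3}$. Therefore
$$\pi^\top Q\pi'\le(x\cdot x\cdot x')^{1/3}+(h\kappa_2\cdot y\cdot y')^{1/3}\le\big[(x+h\kappa_2)(x+y)(x'+y')\big]^{1/3}.$$
Finally, $\kappa_2\le d\tilde f(\pi)$ gives $x+h\kappa_2\le\Delta\tilde f(\pi)$. ∎

### A.4 Proof of Proposition 4.1

We use the following building block here and in A.5. Fix $\delta\in(0,1)$. For disjoint $X,Y\subset[d]$ and $q\in(0,1]$, consider the random vector $u$ that is i.i.d. Bernoulli$(q)$ on $X$, equal to $\delta$ on $Y$, and zero elsewhere. Let $\mathsf S(X,Y,q)$ be $1/q$ times its law.

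This measure contributes $1$ to $\mathbb Eu_j^e$ for $j\in X$, and $\delta^e/q$ for $j\in Y$. Its nonzero contributions to the off-diagonal entries of $M$ are as follows.

| $(j,r)\in$ | $X\times X$ | $Y\times Y$ | $Y\times X$ | $X\times Y$ |
|---|---|---|---|---|
| $M_{jr}$ | $q$ | $\delta^3/q$ | $\delta$ | $\delta^2$ |

Fix an integer $\ell\ge\max\{3,2/\varepsilon\}$. Take blocks $U_1,\dots,U_\ell$ of size $s=\lceil\delta^{-9/4}/h\rceil$, with $U_{\ell+1}=U_1$. Place unit mass at each standard basis vector, and add
$$\delta\sum_{i=1}^{\ell}\mathsf S(U_i,U_{i+1},\delta^{3/2}).$$
The measure is invariant under a transitive group of coordinate permutations, so it is admissible. All limits below are as $\delta\to0$ and are uniform in $T$.

We have $\mathbb Eu_j^e=1+\delta+\delta^{e-1/2}$, so $V/d$, $\kappa_1$ and $\kappa_2$ tend to $1$. The off-diagonal entries of $M$ are $2\delta^{5/2}$ within a block, $\delta^2$ on $U_{i+1}\times U_i$, $\delta^3$ on $U_i\times U_{i+1}$, and zero elsewhere. Thus $h\kappa_3\ge hs\delta^2\ge\delta^{-1/4}$, and $g_{\rm GD}\to0$ by Lemma 5.2.

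Now let $\theta$ be diagonal, with $b_j=1/a_j=\delta^{i/4}$ on $U_i$ for $i<\ell$, and $a_j=b_j=0$ on $U_\ell$. For $j\notin U_\ell$,
$$\sum_rQ_{jr}b_j^2a_r^2\le\kappa_2+hs\big(2\delta^{5/2}+\delta^2\delta^{1/2}+\delta^3\delta^{-1/2}\big)\to1 .$$
Lemma 5.1 gives $\liminf g(\theta)\ge1-1/\ell$. It remains to fix $\delta$ small in terms of $\varepsilon$, and to note that $d\le\ell(\delta^{-9/4}+1)/h$. ∎

### A.5 Proof of Lemma 5.4

Note that $\delta\le1/(64K)$. Let $U=U_1\cup\dots\cup U_K$, and start with the measure
$$\mathsf S(U_0,U,8\delta^2)+\mathsf S(U,U_0,\delta/8)+\eta\sum_{i=1}^K\mathsf S(U_i,U\setminus U_i,\delta/8),\qquad\eta=\frac{m-\delta/4}{m+8(K-2)\delta^2}\in(0,1).$$
By the table in A.4, the off-diagonal entries of $M$ are:

- $m_0:=16\delta^2\le\delta/8$ within $U_0$;
- $m$ between $U_0$ and $U$, in both directions;
- $\delta/4+\eta(m+8(K-2)\delta^2)=m$ between different decoys;
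- $\delta/4+\eta(\delta/8+8(K-1)\delta^2)\le\delta/2$ within a decoy.

For $i\ge1$, put
$$m_i=m-\frac{s-1}{2s-1}(m-m_0)\in[\delta/2,\,m].$$
Add mass at the indicator vector of each decoy $U_i$ until its internal off-diagonal entries equal $m_i$.

At this point $\mathbb Eu_j^3\le\mathbb Eu_j^2<3$. Indeed, $\mathbb Eu_j^2$ equals $1+8\delta$ on $U_0$, and it is at most $\frac18+1+\frac98+m$ on $U$. For each $j$, add mass $w$ at $v$ times the $j$-th basis vector, where $w,v>0$ solve
$$wv^2=3-\mathbb Eu_j^2,\qquad wv^3=3-\mathbb Eu_j^3 .$$
This makes $\kappa_1=\kappa_2=3$ and leaves the off-diagonal entries unchanged. The matrix $M$ is symmetric, and $(n_i-1)(m-m_i)$ is the same for all $i\ge0$. Hence the measure is admissible.

The matrix $H=hmJ-Q$ is block diagonal, with blocks $h(m-m_i)J-(3-hm_i)I$. Their common row sum is
$$\nu=h(s-1)(m-m_0)+hm-3\ge\frac7{16\delta}-3>0 .$$
This is the stated form with $\gamma_i=(3-hm_i)/\nu>0$. The inequality $m_i\ge m_0$ gives $\gamma_i\le\gamma_0$. Finally, evaluating $f$ at the uniform vector on $U_0$ gives
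$$hm-\nu/s\le3/s+hm_0=19/s.\qquad∎$$

### A.6 Proof of Theorem 4.2

We use the measure of Lemma 5.4. Put
$$f_0=hm-\frac\nu s,\qquad f_1=hm-\frac\nu{2s},\qquad f_2=hm-\frac\nu{3s},\qquad g_i=\frac9{Vf_i}.$$
The uniform vector on $U_0$ has $f=f_0>0$, and the uniform vector on a decoy has $f=f_1$. Since $f_1=(hm+f_0)/2\ge h\delta/2$ and $f_0\le19/s$,
$$g^\star\ge g_0\ge Rg_1 .$$
Also $f(\bar\pi)=hm-\nu/d\ge f_1$, which proves (i). For (ii), we show that the gain along the flow never exceeds $g_1$.

**Step one: a trapping region.** For $\pi\in\Sigma$, let $P_i=\sum_{j\in U_i}\pi_j$. Since $\sum_{j\in U_i}\pi_j^2\ge P_i^2/n_i$,
$$f(\pi)\ge hm-\nu\sum_i\frac{P_i^2}{n_i}\ge hm-\frac\nu s\Big(P_0^2+\frac{(1-P_0)^2}2\Big).$$
Thus $f\ge f_1$ when $P_0\le1/3$, and $f\ge f_2$ when $P_0=1/3$. Consider the following open subset of the full parameter space:
$$\mathcal O=\{\theta:\ g(\theta)>g_2,\ P_0(\pi(\theta))<1/3\}.$$
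The gain is nondecreasing along the flow. By Lemma 5.2, $P_0=1/3$ forces $g\le g_2$, so the flow cannot leave $\mathcal O$. The same lemma gives $g\le g_1$ on $\mathcal O$. It therefore suffices to show that the flow enters $\mathcal O$.

**Step two: reduction to a Lotka–Volterra system.** After rescaling time, the flow is
$$\dot\theta=\Lambda\theta-\tfrac12\nabla N(\theta),$$
where $\Lambda$ sends $(a,b)$ to $3(b,a)$ and annihilates all other entries. Let $\mathcal E$ be the space of diagonal parameters with $a=b$. The symmetric operator $\Lambda$ equals $3$ on $\mathcal E$ and is nonpositive on $\mathcal E^\perp$.

By Lemma 5.1, the polynomial $N(\theta)-\sum_{j,r} Q_{jr}b_j^2a_r^2$ is nonnegative and vanishes at diagonal parameters. Its gradient therefore vanishes there too. Since $Q$ is symmetric, it follows that $\mathcal E$ is invariant. On $\mathcal E$, the variables $p_j=a_j^2$ satisfy
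$$\dot p_j=2p_j\big(3-(Qp)_j\big).\tag{1}$$
Positive solutions of (1) remain bounded, because $(Qp)_j\ge3p_j$. They therefore exist and remain positive at all later times.

Let $\theta(\tau)$ start at $\sigma\theta_0$, and let $\tilde\theta(\tau)$ start at the orthogonal projection of $\sigma\theta_0$ onto $\mathcal E$. Put $\rho=\sigma e^{3\tau}$. As $N$ is a nonnegative homogeneous quartic, $\langle\theta,\nabla N(\theta)\rangle\ge0$. So both trajectories exist for all time and have norm at most $\|\theta_0\|\rho$.

Their initial difference lies in $\mathcal E^\perp$, and $\nabla N$ is cubic. With $D=\|\theta-\tilde\theta\|$, Duhamel's formula gives
$$D(\tau)\le c\sigma+c\rho(\tau)F(\tau),\qquad F(\tau)=\int_0^\tau\rho D,$$
where $c$ is independent of $\sigma$. Then $\dot F\le c\sigma\rho+c\rho^2F$, so $F\le(c\sigma\rho/3)e^{c\rho^2/6}$. Consequently,
$$D(\tau_\sigma)\to0\ \text{ as }\sigma\to0,\quad\text{whenever }\sigma e^{3\tau_\sigma}\text{ stays bounded.}\tag{2}$$

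The trajectory $\tilde\theta$ has $p(0)=\sigma^2y$, where $y_j=(a_j(\theta_0)+b_j(\theta_0))^2/4$. These variables are i.i.d., atomless and almost surely positive.

**Step three: an explicit race.** Let $z(v)$ solve $z_j'=z_j(Hz)_j$ with $z(0)=y$. The blocks of $z$ evolve independently. On a block of size $n$ with parameter $\gamma$, let $\Gamma(w)=\prod_j(1+wy_j)^{1/n}$, with the product taken over the block. Differentiating $\log z_j$ verifies that the solution is
$$z_j=\frac{y_j}{1+wy_j}\,\Gamma(w)^{1+1/\gamma},\qquad w'=\nu\gamma\,\Gamma(w)^{1+1/\gamma},\qquad w(0)=0 .$$
Since $\Gamma$ grows linearly, $w$ reaches infinity at the finite time
$$\mathcal T_\gamma(y)=\frac1{\nu\gamma}\int_0^\infty\Gamma(w)^{-1-1/\gamma}\,dw=\frac1\nu\int_0^1(\Gamma^{-1})'(x^{-\gamma})\,dx.\tag{3}$$
Here $\Gamma^{-1}$ is the inverse function, and the second form uses the substitution $\Gamma(w)=x^{-\gamma}$. As $v\uparrow\mathcal T_\gamma(y)$, the coordinates $z_j$ in the block tend to infinity and their ratios tend to $1$.

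The function $\Gamma$ is increasing and concave, so $(\Gamma^{-1})'$ is nondecreasing. The second form in (3) then shows that $\mathcal T_\gamma$ is nondecreasing in $\gamma$. (This is a case of the monotonicity of hypergeometric means; compare [15].)

Split the initial values of a decoy into two halves $y',y''$ of size $s$. Its function $\Gamma$ is the geometric mean of those of its halves. By Cauchy–Schwarz in the first form of (3),
$$\mathcal T_{\gamma_1}(y',y'')\le\mathcal T_{\gamma_0}(y',y'')\le\max\{\mathcal T_{\gamma_0}(y'),\mathcal T_{\gamma_0}(y'')\}.$$

All these times have atomless laws, since they are strictly decreasing in each $y_j$. So almost surely exactly one block blows up first. The values of $\mathcal T_{\gamma_0}$ on $U_0$ and on the $2K$ half-decoys are i.i.d. If both halves of some decoy have a smaller value than $U_0$, then $U_0$ is not first. Conditioning on the quantile of $U_0$ gives
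$$\Pr(U_0\text{ is first})\le\int_0^1(1-x^2)^K\,dx\le\int_0^\infty e^{-Kx^2}dx<K^{-1/2}.$$

From now on, assume that a decoy is first, at time $v^\star$. As $v\uparrow v^\star$, the vector $\pi(v)=z(v)/\|z(v)\|_1$ tends to the uniform vector on that decoy.

**Step four: entering the trap.** For $v<v^\star$ and $\sigma\ge0$, define
$$E(v)=\exp\Big(hm\int_0^v\|z\|_1\Big),\qquad\psi_\sigma(v)=\frac{\sigma^2+3\int_0^vE}{E(v)} .$$
Then $\psi_\sigma'=3-hm\|z\|_1\psi_\sigma$. Since $Q=hmJ-H$, the vector $p^\sigma=\psi_\sigma z$ solves (1) under the time change $d\tau=dv/(2\psi_\sigma)$. For $\sigma>0$ it starts at $\sigma^2y$, so it describes $\tilde\theta$. The time $\tau_\sigma(v)$ corresponding to $v$ satisfies
$$\sigma^2e^{6\tau_\sigma(v)}=\sigma^2+3\int_0^vE.\tag{4}$$

The limit $p^0$ is a positive solution of (1), with time measured from any fixed $v\in(0,v^\star)$. Its direction $\pi(v)$ approaches the boundary of $\Sigma$. This cannot happen in finite time, so $\tau\to\infty$ as $v\uparrow v^\star$. Its mass $\mu=\|p^0\|_1$ satisfies
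$$\frac d{d\tau}\frac1\mu=-\frac6\mu+2f(\pi),$$
and $f(\pi)\to f_1$. Hence $\mu\to3/f_1$.

It follows that the gain along $p^0$ tends to $g_1>g_2$, while $P_0\to0$. We can thus fix $v<v^\star$ such that the point $\theta^\dagger\in\mathcal E$ with $a_j^2=p_j^0(v)$, and with the signs of $\tilde\theta(0)$, lies in $\mathcal O$.

As $\sigma\to0$, we have $\tilde\theta(\tau_\sigma(v))\to\theta^\dagger$. By (2) and (4), also $\theta(\tau_\sigma(v))\to\theta^\dagger$. Since $\mathcal O$ is open, the flow enters it for all sufficiently small $\sigma$. ∎

### A.7 Proof of Lemma 5.5

Let $G$ be the adjacency matrix of the graph, and let $G'=G\otimes J_\ell$. Index the coordinates by $(w,i)\in[n\ell]\times[k]$. For each $z\in[n\ell]$, put unit mass at the vector
$$u_{(w,i)}=(I+\delta G')_{wz}.$$
Also put mass $\omega$ at each standard basis vector. The moments $\mathbb Eu_j^e$ are as stated, and
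$$M=\big[(I+\delta G')(I+\delta^2G')\big]\otimes J_k+\omega I .$$
This matrix is symmetric with equal row sums, so the measure is admissible.

For $\pi\in\Sigma$, let $P$ be its marginal on $[n\ell]$ and $\bar P$ its marginal on the $n$ vertices. Then
$$f(\pi)=\big((1-h)\kappa_2+h\omega\big)\|\pi\|^2+h\|P\|^2+h(\delta+\delta^2)\,\bar P^\top G\bar P+h\delta^3\|G'P\|^2 .$$
Using $\|\pi\|^2\ge\|P\|^2/k$ and $\|P\|^2\ge\|\bar P\|^2/\ell$, we obtain
$$f(\pi)\ge\min\{c/\ell,\ h\delta\}\ \bar P^\top(I+G)\bar P .$$
The Motzkin–Straus theorem [11] states that the minimum of $\bar P^\top(I+G)\bar P$ over probability vectors is $1/\alpha$. This proves the lower bound.

For the upper bound, let $\pi$ be uniform on all coordinates lying over a maximum independent set. Then $\bar P^\top G\bar P=0$ and $k\|\pi\|^2=\|P\|^2=1/(\alpha\ell)$. Together with $\|G'P\|\le n\ell\|P\|$, this gives the claim. ∎

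### A.8 Proof of Theorem 4.4

We use two known results on the independence number $\alpha_0$ of a graph with $n_0$ vertices. For every fixed $\eta>0$, the following tasks are NP-hard:

- (a) approximating $\alpha_0$ within a factor $n_0^{1-\eta}$ [17];
- (b) distinguishing $\alpha_0\ge(1-2^{-1/2}-\eta)n_0$ from $\alpha_0\le\eta n_0$, for $\eta$ small [18, 19].

We first make the graph regular by a standard doubling. Take two copies of it. Join $v$ in the first copy to $w$ in the second whenever $v\ne w$ are nonadjacent in the original graph. The result has $n=2n_0$ vertices and degree $n_0-1$, and its independence number satisfies $\alpha_0\le\alpha\le2\alpha_0$. We apply Lemma 5.5 to this graph.

**Proof of (i).** Choose
$$\ell=1,\qquad\omega=0,\qquad k=\lceil1/h\rceil,\qquad\delta=\lceil n^{1/3}\rceil^{-2}.$$
Then $n^{-2/3}/4\le\delta\le n^{-2/3}$, $\kappa_2\le2$, $h\le c\le3h$ and $\Delta\le3n$. Lemma 5.5 gives
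$$h\delta/\alpha\le\min_\Sigma f\le4h/\alpha .$$

Suppose an algorithm returns $\theta$ with $g^\star\le\Delta^{1/3-\varepsilon}g(\theta)$. By Lemma 5.2,
$$\min_\Sigma f\le f(\pi(\theta))\le\Delta^{1/3-\varepsilon}\min_\Sigma f .$$
The efficiently computable number $\hat\alpha=h\delta/f(\pi(\theta))$ therefore satisfies
$$\hat\alpha\le\alpha\le16\,n^{2/3}(3n)^{1/3-\varepsilon}\,\hat\alpha .$$
This approximates $\alpha_0$ within $O(n_0^{1-\varepsilon})$, so (a) implies $\mathrm P=\mathrm{NP}$.

**Proof of (ii).** Choose
$$\ell=n^5,\qquad\omega=n^3,\qquad k=\lceil2n^2/h\rceil,\qquad\delta=n^{-4}.$$
Each of $V/d$, $\kappa_1$, $\kappa_2$ and $kc$ is $n^3+O(n^2)$, uniformly in $T$. For large $n$ we have $kc\le2n^3\le hk\ell\delta$, so the minimum in the lower bound of Lemma 5.5 is $c/\ell$. Also $kh\delta^3n^2\ell^2=kh=O(n^2)$. Hence
$$\min_\Sigma f=\frac{n^3+O(n^2)}{\alpha\ell k},\qquad g^\star=\frac{\kappa_1^2}{V\min_\Sigma f}=\frac\alpha n\big(1+O(1/n)\big).$$
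In the two cases of (b), we have $\alpha/n\ge(1-2^{-1/2}-\eta)/2$ and $\alpha/n\le\eta$, respectively. Since $(1-2^{-1/2})/2>1/7$, a sufficiently small $\eta$ proves (ii).

**Size of the instances.** In both reductions $\sqrt\delta$ is rational. Since $h\ge1/T$, the dimension is at most $3n^8T$. The reductions therefore take polynomial time for each fixed $T$, and also for $T=n^{\lceil9/\varepsilon\rceil}$. The latter choice gives $d\le T^{1+\varepsilon}$ for $n\ge3$, and hence $T\ge d^{1-\varepsilon}$. ∎
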